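# The exact price of an unknown self-masking mechanism in Probabilistic Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

When the probability that a value is missing depends on the value itself, the analyst can either model this dependence or use a method that avoids modelling it. We determine what the second choice costs in high-dimensional probabilistic principal component analysis (PPCA). Every variable may be self-masked by its own unknown measurable function, and no pivot variable is assumed. The observed values and the mask carry two amounts of information, $\lambda_1$ and $\lambda_2$.

For one latent variable and $p/n\to\gamma$, we compute the exact asymptotic minimax risks for the scores and for the loadings. Recovery is possible if and only if $\lambda_1^2+\lambda_2^2>\gamma$. With a known mechanism the condition is $(\lambda_1+\lambda_2)^2>\gamma$. At every rank, a polynomial-time estimator that knows nothing about the mechanism attains, with $2n$ rows, the minimax score risk of an analyst who knows it and has $n$ rows. The factor two is sharp at rank one. For detection at large rank, exhaustive search removes almost all of this factor, while low-degree tests cannot reduce it.

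## 1 Introduction

Few data tables are complete, and what can be learned from them depends on why entries are absent. In the classification of Rubin [1], the hardest case is that of data Missing Not At Random (MNAR), where missingness depends on unobserved values. Its basic form is self-masking: a concentration below the sensitivity of an instrument is absent because it is small.

Modelling such a mechanism is difficult, so methods that leave it unspecified are attractive. They exist for regression [2], for linear graphical models [3] and, under completeness conditions, for general self-censored vectors [4]. Sportisse, Boyer and Josse [5] brought this approach to PPCA. Their estimators work in fixed dimension and use $r$ pivot variables that do not influence missingness. Their covariance formulas are exact in the limit of vanishing noise.

In high dimension, a self-censored Gaussian can be learned efficiently when the censoring sets are known [6]. Pairwise pseudo-likelihoods give convergence rates for matrix completion with an unknown selection function common to all entries [7, 8]. These results hold up to constants or logarithms, so they do not measure what is lost by not modelling the mechanism.

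That loss is visible at the phase transition of PCA [9]. The transition has been located for masks independent of the data [10, 11], and for known observation channels, which act through their Fisher information [12, 13]. To our knowledge it has not been located under an unknown MNAR mechanism.

**Contributions.** We consider PPCA with all variables self-masked.

- We give a polynomial-time estimator of the latent scores, with an explicit asymptotic risk bound at every rank. It needs no pivots and no knowledge of the means, noise level, signal strengths or mechanisms (Theorem 1).
- At rank one, we prove that this bound is the exact minimax risk, and we find the exact minimax risk for the loadings (Theorem 2).
- We compute the minimax risk under a known mechanism. For the scores, ignorance of the mechanism costs at most a factor two in sample size (Theorem 3).
- At every rank, the threshold of our estimator is also the detection threshold for low-degree tests. At large rank, exhaustive search does better (Theorem 4).

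The proofs link the problem to Gaussian models with several views. In those models, sum-of-squares thresholds, fixed-point formulas and optimally weighted PCA are already known [14–17]. What we show here is that an unknown mechanism splits one data table into two views, and that at rank one no estimator can merge them again.

## 2 PPCA model with self-masked values: what the mask reveals

**Setting.** The complete data are
$$Y=\mathbf 1\alpha+WB+\epsilon\in\mathbb R^{n\times p}.$$
The matrices $W\in\mathbb R^{n\times r}$ and $\epsilon$ are independent, with i.i.d. $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$ entries respectively. Write $W_i\in\mathbb R^r$ for row $i$ of $W$, $b_j\in\mathbb R^r$ for column $j$ of $B$, and $\sigma_j^2=\sigma^2+|b_j|^2$. Given $(W,Y)$, the indicators $\Omega_{ij}$ are independent, with
$$\mathbb P(\Omega_{ij}=1\mid W,Y)=\pi_j(Y_{ij}).$$
The functions $\pi_j:\mathbb R\to[0,1]$ are measurable and otherwise arbitrary. We observe the *cells* $(\Omega_{ij},\Omega_{ij}Y_{ij})$.

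**Two views of the data.** Let $q_j=\mathbb P(\Omega_{ij}=1)$. Let $\mu_j$ and $v_j$ be the mean and variance of $Y_{ij}$ given $\Omega_{ij}=1$. Define
$$(X_1)_{ij}=\frac{\Omega_{ij}(Y_{ij}-\mu_j)}{\sqrt{q_jv_j}},\qquad (X_2)_{ij}=\frac{\Omega_{ij}-q_j}{\sqrt{q_j(1-q_j)}}.\tag{1}$$
Thus $X_1$ is the standardized mean-imputed table and $X_2$ is the standardized mask. The two features of a cell are centred and orthonormal. For $c\in\{1,2\}$, let $\ell_c\in\mathbb R^{p\times r}$ have rows $\ell_{cj}=\mathbb E[(X_c)_{ij}W_i]$. Regressing $W_i$ on $Y_{ij}$ gives
$$\ell_{1j}=\sqrt{q_jv_j}\,\frac{b_j}{\sigma_j^2},\qquad \ell_{2j}=(\mu_j-\alpha_j)\sqrt{\frac{q_j}{1-q_j}}\,\frac{b_j}{\sigma_j^2}.\tag{2}$$

The rank $r$ is fixed. A sequence of models indexed by $n$ is *admissible with parameters* $(\gamma,\Lambda_1,\Lambda_2)$ if, for some constants $\kappa,L>0$:

- **A1.** $\kappa\le q_j\le1-\kappa$ for all $j$.
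- **A2.** $|b_j|^2\le L\sigma^2/p$ for all $j$.
- **A3.** $p/n\to\gamma\in(0,\infty)$ and $\ell_c^T\ell_c\to\Lambda_c$, with $\Lambda_1\succ0$.

We call $\Lambda=\Lambda_1+\Lambda_2$ the total information.

**Minimax risk.** An estimator of the scores is a subspace $\hat E\subset\mathbb R^n$ of dimension at most $r$. With $P_{\hat E}$ the orthogonal projector, its loss is
$$\operatorname{Loss}(\hat E)=n^{-1}\|W-P_{\hat E}W\|_F^2 .$$
A random guess has loss $r+o_P(1)$. We define
$$\mathcal R(\gamma,\Lambda_1,\Lambda_2)=\inf_{\text{estimators}}\ \sup_{\text{admissible sequences}}\ \limsup_n\ \mathbb E\operatorname{Loss}(\hat E).$$

## 3 Estimators with exact guarantees

### 3.1 Toy example: one latent variable seen through a window

Take $r=1$ and $\sigma=1$. Let $\varphi$ be the standard normal density and let
$$\pi_j(y)=\frac{q\,\mathbf 1\{|y|\le1\}}{2\varphi(y-\alpha_j)},\qquad |\alpha_j|\le A,\quad q=\varphi(1+A).\tag{3}$$
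When $b_j=0$, the observed values are uniform on $[-1,1]$, whatever $\alpha_j$ is. By (2),
$$\ell_{2j}/\ell_{1j}=-\alpha_j\sqrt{3/(1-q)}+o(1).$$
An analyst who knows $\alpha_j$ can merge the two features into one, with information $\lambda_1+\lambda_2$. Otherwise there are two unrelated loadings to learn for each variable. We shall see that this example is least favourable.

### 3.2 Estimation of the scores and of the loadings

For $0\preceq M\preceq I_r$, define
$$S_c(M)=\Lambda_c-(I+\Lambda_cM/\gamma)^{-1}\Lambda_c,\qquad \Psi(M)=I-\Big(I+\sum_cS_c(M)\Big)^{-1}.$$
The map $\Psi$ has a largest fixed point $M^*$ (Lemma 5). Put
$$\rho=\|\Lambda_1\otimes\Lambda_1+\Lambda_2\otimes\Lambda_2\|,$$
where $\|\cdot\|$ is the operator norm.

**Theorem 1 (Estimation at any rank).** *Fix $(\gamma,\Lambda_1,\Lambda_2)$ and $\varepsilon>0$. For all sufficiently small $\delta$, the output of Algorithm 1 satisfies, along every admissible sequence,*
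$$\operatorname{Loss}(\hat E)\le\operatorname{tr}(I-M^*)+\varepsilon+o_P(1).$$
*In particular $\mathcal R\le\operatorname{tr}(I-M^*)$. Moreover $M^*\ne0$ if and only if $\rho>\gamma$.*

The proof is given in Appendix B. At rank one, write $\lambda_c=\Lambda_c$ and $m=M^*$. Then $m=0$ if $\lambda_1^2+\lambda_2^2\le\gamma$. Otherwise $m$ is the unique solution in $(0,1)$ of
$$\frac{\lambda_1^2}{\gamma+\lambda_1m}+\frac{\lambda_2^2}{\gamma+\lambda_2m}=\frac1{1-m}.$$

For the loadings we use the loss $\sin^2\angle(\hat\ell,\ell_1)$, and we call the minimax risk $\mathcal R_{\rm load}$. By (2), this asymptotically measures the angle to $B$ in the inner product with weights $q_jv_j$. These weights are directly estimable.

**Theorem 2 (Exact minimax risks).** *Let $r=1$. For all $\gamma,\lambda_1>0$ and $\lambda_2\ge0$,*
$$\mathcal R=1-m,\qquad \mathcal R_{\rm load}=\frac{\gamma}{\gamma+\lambda_1m}.$$
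*Polynomial-time estimators approach both values. In particular, one can do better than random guessing if and only if $\lambda_1^2+\lambda_2^2>\gamma$.*

The proof is given in Appendix C. The lower bounds hold even when $\sigma$ is known. Below the threshold, they need only two mechanisms of the form (3), with $\alpha_j=\pm a$. Above it, the exact constant is approached by letting $A$ grow.

### 3.3 Comparison with a known mechanism

Let $\mathcal R^\circ(\gamma,\Lambda)$ be the minimax score risk when the estimator is told $\alpha$, $\sigma$ and all the $\pi_j$. Here the supremum is over admissible sequences with total information $\Lambda$.

**Theorem 3 (The factor two).** *If $\theta_1,\dots,\theta_r$ are the eigenvalues of $\Lambda$, then*
$$\mathcal R^\circ(\gamma,\Lambda)=\sum_{k=1}^r\min\Big\{1,\frac{\theta_k+\gamma}{\theta_k^2+\theta_k}\Big\}.$$
*The upper bound uses only knowledge of $\alpha$. The lower bound holds for any fixed mechanism shared by all variables and satisfying A1. Furthermore,*
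$$\mathcal R(\gamma/2,\Lambda_1,\Lambda_2)\le\mathcal R^\circ(\gamma,\Lambda_1+\Lambda_2),$$
*with equality when $r=1$ and $\lambda_1=\lambda_2$.*

The proof is given in Appendix C.

For $r\ge2$, the vectors $\ell_{1j}$ and $\ell_{2j}$ are parallel, a constraint that Algorithm 1 ignores. The next result shows that this constraint can help, and that low-degree methods cannot use it for detection.

A test *detects* if its error tends to zero both along the admissible sequences considered and along sequences with $B=0$ satisfying A1. A statistic has *degree at most $D$* if it is a sum of functions of at most $D$ cells each.

**Theorem 4 (Detection at higher rank).**

1. *If $\rho>\gamma$, a polynomial-time test detects.*
2. *Suppose $\rho<\gamma$. There are a null model $\mathbb Q$, a mixture $\mathbb P$ of admissible sequences and constants $c,C>0$ such that $(\mathbb E_{\mathbb P}F)^2\le C\,\mathbb E_{\mathbb Q}F^2$ for all $F$ of degree at most $n^c$.*
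3. *Fix $\gamma$, the constant $\kappa$ of A1, and $\theta>\sqrt\gamma$. For all $r\ge r_0(\gamma,\kappa,\theta)$, an exponential-time test detects whenever $\Lambda\succeq\theta I_r$.*

The proof is given in Appendix D. For example, take $\Lambda_1=\Lambda_2=\theta I_r/2$ with $\gamma<\theta^2<2\gamma$. The constant $\kappa$ of the family in part 2 then does not depend on $r$. So for large $r$ detection is possible, but not by low-degree statistics. Such a bound is standard evidence of computational hardness [18], though not a proof of it.

### 3.4 Algorithm

Let $\hat X_c$ be (1) computed with the empirical $q_j,\mu_j,v_j$. For a subspace $E\subset\mathbb R^n$ and a set $H$ of variables, let $\operatorname{Red}_H(E)$ be the span of the $r$ leading eigenvectors of $\hat X_{1,H}\hat X_{1,H}^T$ compressed to $E$. If $\dim E\le r$, it is $E$ itself.

**Algorithm 1.** *Input: $r$ and $\delta\in(0,1/4)$. Put $h=\lceil\log n\rceil$.*

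1. Assign each variable independently to $H_1$, $H_2$ or $H_0$, with probabilities $\delta$, $\delta$ and $1-2\delta$. Put $\hat\gamma=|H_0|/n$.
2. For each $\Gamma=(\Gamma_1,\Gamma_2)$ in a $1/h$-net of $\{0\preceq\Gamma_c\preceq hI\}$, form the self-adjoint operator on $\mathbb R^{n\times r}$
$$\hat{\mathcal L}_\Gamma U=U\Big(I+\sum_c\Gamma_c\Big)-\frac1n\sum_c\hat X_{c,H_0}\hat X_{c,H_0}^TU\,\Gamma_c(\hat\gamma I+\Gamma_c)^{-1}.\tag{4}$$
3. For $\eta\in\{1/2,1/3,\dots,1/h\}$, let $E_{\Gamma,\eta}$ be spanned by the columns of the eigenvectors of $\hat{\mathcal L}_\Gamma$ with eigenvalue in $[-\eta,\eta]$.
4. Return $\hat E=\operatorname{Red}_{H_2}\big(\sum_{\Gamma,\eta}\operatorname{Red}_{H_1}(E_{\Gamma,\eta})\big)$.

For fixed $r$, this takes polylogarithmically many eigendecompositions. The operator (4) is a linearized message-passing operator, in the spirit of the Bethe Hessian [19]. Refining a candidate subspace on held-out data is an idea also used in [20].

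## 4 Numerical illustration

Let $r=1$ and $\beta=\|B\|_F^2/\sigma^2$, and suppose each variable is missing below one of its quantiles. The table evaluates the thresholds above as sample sizes, in units of $p/\beta^2$. The complete-data threshold is $1$. These numbers come from the formulas, not from simulations.

| Fraction missing | Known mechanism | Unknown mechanism | View $X_1$ alone ($\lambda_1^2=\gamma$) |
|---|---|---|---|
| 20% | 1.09 | 2.19 | 4.60 |
| 50% | 1.49 | 2.28 | 30.3 |
| 80% | 3.51 | 4.13 | 523 |

When many values are missing, discarding the mask costs far more than not knowing the mechanism.

## Conclusion

Under self-masking, the scores of high-dimensional PPCA can be estimated without a model of the mechanism, at a minimax cost of at most a factor two in sample size. At rank one the whole risk curve is explicit. For $r\ge2$ we have not determined the exact risk without computational constraints. Mechanisms that depend on several variables, which [5] also considers, remain to be studied in this regime.

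## References

1. D. Rubin. Inference and missing data. *Biometrika*, 1976.
2. G. Tang, R. Little, T. Raghunathan. Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika*, 2003.
3. K. Mohan, F. Thoemmes, J. Pearl. Estimation with incomplete data: the linear case. *IJCAI*, 2018.
4. Y. Li, W. Miao, I. Shpitser, E. Tchetgen Tchetgen. A self-censoring model for multivariate nonignorable nonmonotone missing data. arXiv:2207.08535.
5. A. Sportisse, C. Boyer, J. Josse. Estimation and imputation in probabilistic principal component analysis with missing not at random data. arXiv:1906.02493.
6. A. Bhattacharyya, C. Daskalakis, T. Gouleakis, Y. Wang. Learning high-dimensional Gaussians from censored data. arXiv:2504.19446.
7. J. Li, J. Wang, R. Wong, K. C. G. Chan. A pairwise pseudo-likelihood approach for matrix completion with informative missingness. *NeurIPS*, 2024.
8. Y. A, G. Zhang, Y. Zeng, B. Zhang. Computational efficient and minimax optimal nonignorable matrix completion. arXiv:2504.04016.
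9. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
10. N. Ipsen, L. K. Hansen. Phase transition in PCA with missing data. *ICML*, 2019.
11. H. Cheng, H. Li, Y. Yin, Z. Zhang. Limiting eigen-structure of spiked sample covariance matrices under missing observations. arXiv:2608.09135.
12. T. Lesieur, F. Krzakala, L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. *Allerton*, 2015.
13. A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I. *Ann. Statist.*, 2018.
14. Y. Deshpande, S. Sen, A. Montanari, E. Mossel. Contextual stochastic block models. *NeurIPS*, 2018.
15. G. Reeves. Information-theoretic limits for the matrix tensor product. *IEEE JSAIT*, 2020.
16. D. Hong, F. Yang, J. Fessler, L. Balzano. Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.*, 2023.
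17. T. Baharav, P. Nicol, R. Irizarry, R. Ma. Stacked SVD or SVD stacked? Preprint, 2025.
18. S. Hopkins. *Statistical inference and the sum of squares method*. PhD thesis, Cornell, 2018.
19. A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NIPS*, 2014.
20. S. Hopkins, D. Steurer. Efficient Bayesian estimation from few samples. *FOCS*, 2017.
21. T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. arXiv:2201.05142.
22. F. Hiai, D. Petz. *The semicircle law, free random variables and entropy*. AMS, 2000.
23. A. Nica, R. Speicher. *Lectures on the combinatorics of free probability*. Cambridge, 2006.
24. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

## A Preliminaries

For deterministic angles $\phi=(\phi_j)$, let $X(\phi)$ have columns $\cos\phi_j\,(X_1)_{\cdot j}+\sin\phi_j\,(X_2)_{\cdot j}$. The arguments of Appendices A and B also apply to this *single view*, with $c$ taking one value.

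We use the following consequence of the spectrum universality theorem of [21] and Gordon's inequality. If $p\asymp n$ and an $n\times p$ matrix $N$ has independent, centred, uniformly sub-Gaussian entries of variance at most $v$, then
$$\|N\|\le\sqrt v\,(\sqrt n+\sqrt p)+o_P(\sqrt n).\tag{5}$$

**Lemma 5 (The fixed point).**

1. *$\Psi$ has a largest fixed point $M^*$, and $M\preceq\Psi(M)$ implies $M\preceq M^*$.*
2. *$M^*\neq0$ if and only if $\rho>\gamma$.*
3. *If $(\gamma,\Lambda_1,\Lambda_2)$ is multiplied by $u<1$, the largest fixed point tends to $M^*$ as $u\uparrow1$.*

*Proof.* With $E_c=\Lambda_c^{1/2}M\Lambda_c^{1/2}/\gamma$,
$$S_c(M)=\Lambda_c^{1/2}E_c(I+E_c)^{-1}\Lambda_c^{1/2}.\tag{6}$$
So $\Psi$ is continuous and increasing. The iterates $\Psi^k(I)$ decrease to a fixed point, and they dominate every $M$ with $M\preceq\Psi(M)$. This proves 1.

The map $\mathcal T(M)=\gamma^{-1}\sum_c\Lambda_cM\Lambda_c$ has spectral radius $\rho/\gamma$. By the Perron–Frobenius theorem for positive maps, this is an eigenvalue with an eigenvector $V\succeq0$. The range of $V$ is invariant under each $\Lambda_c$, and on it $\Psi(tV)=t(\rho/\gamma)V+O(t^2)$. If $\rho>\gamma$, then $\Psi(tV)\succeq tV$ for small $t$, so $M^*\ne0$.

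Conversely, a nonzero fixed point satisfies
$$\mathcal T(M)\succeq\sum_cS_c(M)=M(I-M)^{-1}\succeq(1+a)M$$
for some $a>0$. Iterating gives $\rho>\gamma$.

For 3, the rescaling replaces $S_c$ by $uS_c$, so the new fixed point is at most $M^*$. Put $S=\sum_cS_c(M^*)$ and fix $t<1$. Since $S_c(tM)\succeq tS_c(M)$, the new map sends $tM^*$ to a matrix at least $tuS(I+tS)^{-1}$. For $u$ near $1$, this dominates $tS(I+S)^{-1}=tM^*$. Now apply 1. ∎

Call a *polynomial statistic* a quantity $n^{-1}\operatorname{tr}Q$ or $n^{-1}y^TQy'$, where $Q$ is a fixed word in the matrices $X_cX_c^T/n$ and $y,y'$ are columns of $W$, $X_c\ell_c$ or $\mathbf 1$. The *Gaussian model* is $X_c=W\ell_c^T+G_c$, with independent standard Gaussian matrices $G_c$. Let $\Pi=I-\mathbf 1\mathbf 1^T/n$.

**Lemma 6 (Linearization).** *Let $N_c=X_c-\mathbb E[X_c\mid W]$. In operator norm,*
$$X_c=W\ell_c^T+N_c+o_P(\sqrt n),\qquad \hat X_c=\Pi X_c+o_P(\sqrt n).$$
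*Given $W$ with $\max_i|W_i|\le\log n$, the pairs $((N_1)_{ij},(N_2)_{ij})$ are independent and uniformly sub-Gaussian, with covariance $I_2+O(n^{-1/2}\log n)$. Polynomial statistics have the same limits in probability as in the Gaussian model.*

*Proof.* By A1, the density of an observed value is at most $1/\kappa$ times that of $Y_{ij}$. Hence $v_j\asymp\sigma^2$ and $|\mu_j-\alpha_j|\le C\sigma$, and the features are bounded by $C(1+|Y_{ij}-\alpha_j|/\sigma)$.

Their conditional moments are Gaussian convolutions, and so are smooth functions of $b_j\cdot W_i/\sigma$, uniformly in $\pi_j$. Taylor's formula gives the covariance claim and
$$\mathbb E[(X_c)_{ij}\mid W]=\ell_{cj}\cdot W_i+O((1+|W_i|^2)/p).$$
The remainder matrix has Frobenius norm $O_P(1)$, and $\|N_c\|=O_P(\sqrt n)$ by (5).

The empirical features of a variable are centred affine combinations of its two population features. The coefficient matrix tends to $I_2$ uniformly in $j$, by Bernstein's inequality. This gives the formula for $\hat X_c$.

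For the last claim, condition on $W$. It suffices to treat normalized traces and forms $u^TQu'$, where $Q$ is a word in the $N_c/\sqrt n$ and their transposes, and $u,u'$ are columns of $W/\sqrt n$, $\ell_c$ or $\mathbf 1/\sqrt n$. These vectors have entries at most $n^{-1/2+o(1)}$.

Expand the moment of order $a\in\{1,2\}$ as a sum over $a$ walks, of total length $k$, in the bipartite graph of rows and variables. Each term is at most $n^{-k/2-a+o(1)}$, and it vanishes if a cell is visited only once. Walks using $e$ distinct cells visit at most $e+a$ vertices. So the terms in which some cell is visited at least three times contribute $n^{-1/2+o(1)}$ in total.

The other terms involve only covariances within cells. Their sum therefore differs from its Gaussian counterpart by $n^{-1/2+o(1)}$. In the Gaussian model the conditional means are bounded, and the conditional variances tend to zero by the Poincaré inequality. The claim follows. ∎

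## B Proof of Theorem 1

We show that (4) has an approximate null vector close to $W$, and that it has few small eigenvalues. Held-out variables then isolate the useful directions.

**Lemma 7.** *Let $\hat{\mathcal L}$ be (4) computed from all the variables, with $\Gamma_c=\Lambda_c$. Let $M$ be a fixed point of $\Psi$.*

1. *For each $\varepsilon>0$ there is a random $U\in\mathbb R^{n\times r}$ such that, up to $o_P(1)$,*
$$n^{-1/2}\|\hat{\mathcal L}U\|_F\le\varepsilon,\qquad W^TU/n=M,\qquad U^TU/n\preceq M.$$
2. *At most $\omega(\eta)n+o_P(n)$ eigenvalues of $\hat{\mathcal L}$ lie in $[-\eta,\eta]$, where $\omega(\eta)\to0$ as $\eta\to0$.*

*Proof.* **Algebraic identities.** Put
$$R=I-M,\quad S_c=S_c(M),\quad S=\sum_cS_c,\quad D_c=\Lambda_c-S_c,\quad T_c=\Lambda_c(\gamma I+\Lambda_c)^{-1}.$$
With $^+$ denoting the pseudo-inverse,
$$R^{-1}=I+S,\qquad T_c(\gamma I+RD_c)=D_c,\qquad D_cMD_c/\gamma=S_c-S_c\Lambda_c^+S_c.\tag{7}$$
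The first identity is the fixed-point equation, and it gives $RS=SR=M$. The second restates $(\gamma I+\Lambda_cM)D_c=\gamma\Lambda_c$. The third follows from (6).

**The Gaussian model.** Work first in this model. By rotation invariance and continuity, we may assume $\ell_c^T\ell_c=\Lambda_c$ exactly. Put $Z_c=X_c\ell_c$ and
$$A_c=(X_cX_c^T-Z_c\Lambda_c^+Z_c^T)/n .$$
The $A_c$ are independent normalized Wishart matrices with $p-O(1)$ degrees of freedom. They are independent of $(W,Z_1,Z_2)$, which has i.i.d. Gaussian rows. Also
$$W^TZ_c/n\to\Lambda_c,\qquad Z_c^TZ_d/n\to\Lambda_c\Lambda_d+\mathbf 1_{c=d}\Lambda_c.$$

Let $\mathcal F$ be the Hilbert space with orthonormal basis $(e_w)$ indexed by finite words in the letters $c$. Define
$$\mathsf s_ce_w=e_{cw},\qquad a_c=(\mathsf s_c+\sqrt\gamma)(\mathsf s_c+\sqrt\gamma)^*.$$
Asymptotic freeness of Wishart matrices [22] and the Fock representation of free Poisson variables [23] give
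$$n^{-1}\operatorname{tr}Q(A)\to\langle e_\varnothing,Q(a)e_\varnothing\rangle$$
for every polynomial $Q$. By independence, for columns $y,y'$ of $(W,Z_1,Z_2)$,
$$n^{-1}y^TQ(A)y'\to\mathbb E[y_1y_1']\,\langle e_\varnothing,Q(a)e_\varnothing\rangle.\tag{8}$$
On $\mathcal F\otimes\mathbb R^r$, define the bounded self-adjoint operator $\mathcal L=I+\Lambda-\sum_ca_c\otimes T_c$.

**Few small eigenvalues.** Let $P_\varnothing$ project on $e_\varnothing$. Since $I=P_\varnothing+\sum_c\mathsf s_c\mathsf s_c^*$, expanding gives
$$\mathcal L=P_\varnothing+\sum_c(\sqrt\gamma\,\mathsf s_c-\Lambda_c)(\gamma I+\Lambda_c)^{-1}(\sqrt\gamma\,\mathsf s_c-\Lambda_c)^*.$$
If $\mathcal Lx=0$, then $x_\varnothing=0$ and $\sqrt\gamma\,x_{cw}=\Lambda_cx_w$ for all $c,w$. Hence $x=0$.

By Lemma 6 and the method of moments, the spectral distribution of $\hat{\mathcal L}$ converges to an average of spectral measures of $\mathcal L$. Perturbations of bounded rank or vanishing norm do not affect this limit. The limit has no atom at zero, which proves 2.

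**An approximate null vector.** Put $F=\sum_cZ_c\Lambda_c^+S_c$. Then
$$\frac{W^TF}n\to S,\qquad \frac{Z_c^TF}n\to\Lambda_cS+S_c,\qquad \frac{F^TF}n\to C_F:=S^2+\sum_cS_c\Lambda_c^+S_c.$$
Define $r\times r$ matrices by $x_\varnothing=R$ and $x_{cw}=\Theta_cx_w$, where $\Theta_c=RD_c/\sqrt\gamma$. The operators $a_c$ act by
$$(a_cx)_w=\gamma x_w+\sqrt\gamma\,x_{cw}+\mathbf 1_{w=cw'}\,(x_w+\sqrt\gamma\,x_{w'}).$$
So (7) gives $(\mathcal Lx)_\varnothing=R^{-1}x_\varnothing=I$ and
$$(\mathcal Lx)_{cw}=\big(R^{-1}\Theta_c-T_c(\Theta_c+\sqrt\gamma I)\big)x_w=0.$$
Again by (7),
$$RC_FR+\sum_c\Theta_cM\Theta_c^T=R(S^2+S)R=M.$$
Iterating this identity gives $\sum_wx_wC_Fx_w^T\preceq M$. In particular $xC_F^{1/2}$ is square-summable.

By induction on word length, $e_w=Q_w(a)e_\varnothing$ for some polynomial $Q_w$. Set
$$U=\sum_{|w|\le k}Q_w(A)\,F\,x_w^T.$$
By (8), $W^TU/n\to SR=M$ and $\lim U^TU/n\preceq M$. Square-summability and (8) also give, for $k$ large,
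$$\lim_n\ n^{-1/2}\Big\|U(I+\Lambda)-\sum_cA_cUT_c-F\Big\|_F\le\varepsilon.\tag{9}$$
Finally $Z_c^TU/n\to(\Lambda_cS+S_c)R=\Lambda_c-D_cR$. The transpose of the second identity in (7) gives $(\Lambda_c-D_cR)T_c=S_c$. Thus
$$n^{-1}\sum_cZ_c\Lambda_c^+Z_c^TUT_c=F+o_P(\sqrt n).$$
Together with (9), this proves 1 with $X_c$ in place of $\hat X_c$.

**Return to the masked model.** Define $U$ by the same formulas. All quantities computed above are polynomials in polynomial statistics, so their limits are unchanged. The same holds for $\mathbf 1^TU/n$ and $\mathbf 1^TX_cX_c^TU/n^2$, which tend to zero in the Gaussian model by rotation invariance. We may therefore replace $X_c$ by $\Pi X_c$, and then by $\hat X_c$. ∎

**Lemma 8 (Held-out variables).** *Let $H$ contain each variable with probability $\delta$. Let $E\subset\mathbf 1^\perp$ be a subspace of dimension $k$ computed from the other variables. Then*
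$$\frac1n\Big\|P_E\big(\hat X_{1,H}\hat X_{1,H}^T-|H|I-\delta W\Lambda_1W^T\big)P_E\Big\|\le C\sqrt{k/n}+o_P(1).\tag{10}$$
*Consequently,*
$$\operatorname{Loss}(\operatorname{Red}_H(E))\le\operatorname{Loss}(E)+C\delta^{-1}\sqrt{k/n}+o_P(1).$$

*Proof.* By A2, $\ell_{1,H}^T\ell_{1,H}\to\delta\Lambda_1$. Condition on $W$, $H$ and $E$, and let $O$ be an orthonormal basis of $E$. The columns of $O^TN_{1,H}$ are independent and sub-Gaussian, with covariance $I+o(1)$. The usual net argument gives
$$\|O^TN_{1,H}N_{1,H}^TO-|H|I\|\le C\sqrt{kn}+o_P(n),\qquad \|O^TN_{1,H}\ell_{1,H}\|\le C\sqrt k+o_P(\sqrt n).$$
With Lemma 6, this proves (10).

Suppose $V\succeq0$ has rank at most $r$ and $P$ is the leading rank-$r$ projector of $V+\Delta$. Weyl's inequality gives $\|(I-P)V(I-P)\|\le2\|\Delta\|$. Apply this on $E$ with $V=\delta P_EW\Lambda_1W^TP_E/n$, and use $\Lambda_1\succ0$. ∎

*Proof of Theorem 1.* The variables in $H_0$ have parameters $(1-2\delta)(\gamma,\Lambda_1,\Lambda_2)$. Let $M_\delta$ be the corresponding largest fixed point. At the net point $\Gamma$ nearest to $(1-2\delta)(\Lambda_1,\Lambda_2)$, the operator (4) is within $o_P(1)$ of the operator of Lemma 7 for $H_0$.

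Fix $\eta$ and take $U$ from Lemma 7 with accuracy $\eta^2$. Then
$$\|W-U\|_F^2/n\le\operatorname{tr}(I-M_\delta)+o_P(1).$$
Moreover $U$ is within $\eta\sqrt n+o_P(\sqrt n)$ of the spectral subspace for $[-\eta,\eta]$. Therefore
$$\operatorname{Loss}(E_{\Gamma,\eta})\le\operatorname{tr}(I-M_\delta)+C\eta+o_P(1),\qquad \dim E_{\Gamma,\eta}\le r\,\omega(2\eta)n+o_P(n).$$
Every candidate subspace is orthogonal to $\mathbf 1$, because (4) preserves the matrices with constant columns and is at least $I$ on them.

By Lemma 8, the first reduction adds at most $C\delta^{-1}\sqrt{\omega(2\eta)}+o_P(1)$ to the loss. The second starts from a space of polylogarithmic dimension and adds $o_P(1)$. Let $\eta\to0$, then $\delta\to0$, and use Lemma 5. The loss is at most $\|W\|_F^2/n$, which is uniformly integrable, so the bound on $\mathcal R$ follows. ∎

## C Proofs of Theorems 2 and 3

### C.1 Upper bounds

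**Loadings.** Assume $r=1$ and $m>0$; the case $m=0$ is trivial. Split the variables at random into equiprobable blocks $I_0,\dots,I_{K-1}$. For $k\ge1$, run Algorithm 1 outside $I_0\cup I_k$ to obtain a unit vector $u_k$, and put $a_k=u_k^TW/\sqrt n$. For $K$ large and $\delta$ small, $a_k^2\ge m-\varepsilon+o_P(1)$. By (10),
$$g_k:=n^{-1}u_k^T\big(\hat X_{1,I_0}\hat X_{1,I_0}^T-|I_0|I\big)u_1=a_ka_1\lambda_1/K+o_P(1).$$

Let $\hat\ell$ equal $\hat X_{1,I_k}^Tu_k/g_k$ on $I_k$, and zero on $I_0$. Up to a common factor and an $o_P(1)$ error, its $k$-th block is
$$\ell_{1,I_k}+N_{1,I_k}^Tu_k/(a_k\sqrt n).$$
The second term has squared norm $\gamma/(Ka_k^2)+o_P(1)$ and is asymptotically orthogonal to the first. Hence
$$\cos^2\angle(\hat\ell,\ell_1)\ge\Big(1-\frac1K\Big)\frac{\lambda_1}{\lambda_1+\gamma/(m-\varepsilon)}+o_P(1).$$
Letting $K\to\infty$ and $\varepsilon\to0$ gives the upper bound on $\mathcal R_{\rm load}$.

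**Known means.** The angles defined by $\tan\phi_j=(\mu_j-\alpha_j)/\sqrt{(1-q_j)v_j}$ can be estimated uniformly consistently. By (2), the view $X(\phi)$ has information $\Lambda$. For a single view, the iterates $\Psi^k(I)$ commute with $\Lambda$, and $M^*$ has eigenvalues
$$\frac{(\theta_k^2-\gamma)_+}{\theta_k^2+\theta_k}.$$
The single-view form of Theorem 1 gives the upper bound on $\mathcal R^\circ$.

**The factor two.** The map $\Lambda_c\mapsto(I+\Lambda_cM/\gamma)^{-1}\Lambda_c$ is a parallel sum, or a limit of such sums, and is therefore concave. Hence
$$S_1(M)+S_2(M)\succeq\Lambda-(I+\Lambda M/(2\gamma))^{-1}\Lambda,$$
with equality if $\Lambda_1=\Lambda_2$. The right side is the single-view expression at ratio $2\gamma$. By Lemma 5, $M^*$ dominates the single-view fixed point at that ratio. Replacing $\gamma$ by $\gamma/2$ gives the comparison in Theorem 3, once the lower bounds are proved.

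### C.2 Least favourable priors

Take $\sigma=1$. Fix a mean $\alpha$ and a mechanism. Let $Q$ be the law of a cell when $b=0$, with features $e_1,e_2$, and let $z=Y-\alpha$. A cell whose mean is shifted by $t=b\cdot w$ has $Q$-density
$$1+f=\mathbb E[e^{tz-t^2/2}\mid\text{cell}].$$
Therefore, in $L^2(Q)$ and for $|t|\le1$,
$$f=t\,\mathbb E[z\mid\text{cell}]+O(t^2),\qquad \mathbb E[z\mid\text{cell}]=\sqrt{qv}\,e_1+(\mu-\alpha)\sqrt{\tfrac q{1-q}}\,e_2.$$

In the family (3), $Q$ does not depend on $\alpha$. Given $x_1\in\mathbb R^r$ and $x_2=\tau x_1$ with $|\tau|\le A$, choose
$$b=x_1\sqrt{3/(pq)},\qquad\alpha=-\tau\sqrt{(1-q)/3}.\tag{11}$$
Then
$$f=p^{-1/2}\sum_c(w\cdot x_c)\,e_c+O(t^2).\tag{12}$$

Let $\psi$ be odd, with $|\psi|$ bounded above and away from zero off the origin, and with $\mathbb E\psi(z)^2=1$. We draw the variables independently, with
$$x_c=\Lambda_c^{1/2}\psi(\xi_c),$$
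where the $\xi_c$ are independent standard Gaussian vectors and $\psi$ acts coordinatewise. There are two cases.

- For Theorem 2, $r=1$. The ratio $x_2/x_1$ is bounded, so (11) applies.
- For Theorem 3, the mean and mechanism are fixed and known. We use one view, with $x=\Lambda^{1/2}\psi(\xi)$. Write $\mathbb E[z\mid\text{cell}]=\iota e$ with $\|e\|_2=1$, and set $b=x/(\iota\sqrt p)$. Then (12) holds with one term.

In both cases A1 and A2 hold, and the convergence in A3 holds in probability. The risks are bounded, so a lower bound on the Bayes risk is a minimax lower bound.

### C.3 Two lemmas

The first is a version of the pinning lemma of [24].

**Lemma 9 (Pinning).** *Let $z_1,\dots,z_N$ be random vectors of fixed dimension with uniformly bounded sixth moments, and let $\mathcal D$ be a $\sigma$-field. Reveal $T$ independent uniform indices and the corresponding vectors, with $T$ uniform on $\{0,\dots,K-1\}$. Then*
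$$\mathbb E\,\big\|\operatorname{Cov}\big((z_a)_a/\sqrt N\ \big|\ \mathcal D,\text{ revealed values}\big)\big\|_F^2\le CK^{-1/2}.$$

*Proof.* Take coordinates $u$ of $z_a$ and $u'$ of $z_{a'}$. Revealing $z_a$ lowers the conditional variance of $u'$, on average, by at least $\operatorname{Cov}(u,u')^2/\operatorname{Var}(u)$. These decrements telescope. So the mean of this ratio over $a,a',T$ and the data is at most $C/K$. Also $\mathbb E[\operatorname{Cov}(u,u')^2\operatorname{Var}(u)]\le C$. The Cauchy–Schwarz inequality concludes. ∎

For a random vector $\zeta$, let $\operatorname{mmse}_\zeta(J)$ be its expected posterior covariance given $J^{1/2}\zeta$ plus standard Gaussian noise.

**Lemma 10 (A Gaussian channel).** *Let $e$ be a vector of centred, orthonormal, sub-Gaussian functions under $Q$. Let $\zeta$ have a fixed law, Gaussian or bounded. Let $h=(h_a)_{a\le N}$ be matrices independent of $\zeta$, with means $\bar h_a$. Given $(\zeta,h)$, let the $y_a$ be independent with $Q$-densities $1+f_a$, where*
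$$\|f_a-e^Th_a\zeta\|_2\le C_\zeta|h_a|^2\quad\text{for small }h_a.$$
*Assume that:*

- *$\max_a(|h_a|+|\bar h_a|)\to0$ in probability;*
- *$\sum_a|h_a|^2\le C$ with probability tending to one, and $J_N=\sum_a\bar h_a^T\bar h_a$ is bounded;*
- *$\|\operatorname{Cov}(h)\|_F\to0$.*

*Then $\mathbb E\operatorname{Cov}(\zeta\mid y)-\operatorname{mmse}_\zeta(J_N)\to0$.*

*Proof.* Pass to a subsequence with $J_N\to J$, and fix $\zeta$. Let $\mathcal A$ be an event of probability tending to one on which $\max|h_a|=o(1)$ and $\sum|h_a|^2\le C$. Define
$$L=\mathbb E_h\Big[\mathbf 1_{\mathcal A}\prod_a(1+f_a)\Big],\qquad \tilde L=\exp\big(\zeta\cdot\Delta-\chi_N(\zeta)\big),$$
where $\Delta=\sum_a\bar h_a^Te(y_a)$ and $\chi_N\ge0$ normalizes $\tilde L$. With $h'$ an independent copy of $h$, inner products in $L^2(Q^N)$ satisfy
$$\langle L,L\rangle=\mathbb E\,\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal A'}e^{\zeta^T(\sum h_a^Th_a')\zeta+o(1)},\qquad \langle L,\tilde L\rangle=\mathbb E\,\mathbf 1_{\mathcal A}e^{\zeta^T(\sum h_a^T\bar h_a)\zeta+o(1)},$$
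and $\langle\tilde L,\tilde L\rangle\to e^{\zeta^TJ\zeta}$.

Both sums in the exponents are bounded on these events. They tend to $J$ in probability, by the covariance assumption. Thus $\|L-\tilde L\|_2\to0$. Integrating over $\zeta$, the true joint law of $(\zeta,y)$ and the one defined by $\tilde L$ are $o(1)$ apart in total variation. Their Bayes errors differ by $o(1)$, since $\zeta$ has a finite fourth moment.

Under $\tilde L$, the statistic $\Delta$ is sufficient and converges in law to $\mathcal N(J\zeta,J)$. Also $\chi_N(\zeta)\to\zeta^TJ\zeta/2$. By dominated convergence, the posterior mean converges locally uniformly in $\Delta$ to that of the Gaussian channel. The result follows. ∎

### C.4 Lower bounds

Apply the revealing procedure of Lemma 9 independently to the rows $W_i$ and to the variable parameters $x_j$, with $K=\lceil\sqrt n\rceil$. This can only help an estimator. Let hats denote posterior means given the data and the revealed values. Put
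$$M_n=\mathbb E\,\hat W_i\hat W_i^T,\qquad S_{c,n}=\mathbb E\,\hat x_{j,c}\hat x_{j,c}^T.$$
By exchangeability these do not depend on $i$ or $j$.

**Removing one row.** Row 1 is unrevealed with probability $1-o(1)$. Condition on the other rows and on the revealed values, and denote the resulting conditional means by bars. Apply Lemma 10 with $\zeta=W_1$, and with $h_j$ the matrix whose rows are $x_{j,c}^T/\sqrt p$.

The hypotheses hold in probability, by (12) and Lemma 9. This suffices, by passing to almost surely convergent subsequences. Conditioning on less information gives $\mathbb EJ_N\preceq\sum_cS_{c,n}$. Since $J\mapsto(I+J)^{-1}$ is convex and decreasing,
$$I-M_n\succeq\Big(I+\sum_cS_{c,n}\Big)^{-1}-o(1).\tag{13}$$

**Removing one column.** Argue in the same way with $\zeta=(x_{1,c})_c$ and $h_i=I\otimes W_i^T/\sqrt p$. Now $J_N=I\otimes\bar W^T\bar W/p$. This matrix is bounded with probability tending to one, and $\mathbb E\,\bar W^T\bar W/p\preceq(n/p)M_n$.

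If $x_c$ were Gaussian, its error at information $J$ would be $(I+\Lambda_cJ)^{-1}\Lambda_c$. This function of $J$ is also convex and decreasing.

Choose $\psi$ close to the identity in Gaussian $L^4$. The joint laws of $\xi$ and the channel output, for $\psi$ and for the identity, are then close in Kullback–Leibler divergence, uniformly over bounded $J$. Hence the two errors differ by at most some $\varepsilon$, which we can make arbitrarily small. Jensen's inequality gives
$$S_{c,n}\preceq S_c(M_n)+\varepsilon I+o(1).\tag{14}$$

**Conclusion.** Take limit points as $n\to\infty$ and then $\varepsilon\to0$. By (13) and (14), they satisfy $M\preceq\Psi(M)$. Lemma 5 gives $M\preceq M^*$, and then $S_c\preceq S_c(M^*)$.

For any estimator $\hat E$, Lemma 9 yields
$$\frac{\mathbb E\|P_{\hat E}W\|_F^2}n\le\operatorname{tr}M_n+r^2\,\mathbb E\big\|\operatorname{Cov}(W/\sqrt n\mid\text{data, revealed values})\big\|=\operatorname{tr}M_n+o(1).$$
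This proves the lower bounds on $\mathcal R$ and $\mathcal R^\circ$.

Likewise, for $r=1$ and any unit-vector estimator $\hat\ell$, we have $\mathbb E(\hat\ell^T\ell_1)^2\le S_{1,n}+o(1)$. Since $S_1(m)/\lambda_1=\lambda_1m/(\gamma+\lambda_1m)$, the bound on $\mathcal R_{\rm load}$ follows. ∎

**Two mechanisms suffice below the threshold.** Take $r=1$ and $\psi=\operatorname{sign}$, so that $\alpha_j=\pm a$. A uniform sign satisfies
$$1-\operatorname{mmse}(J)=\mathbb E\tanh(J+\sqrt Jz)\le J.$$
So (14) becomes $S_{c,n}\le\lambda_c^2M_n/\gamma+o(1)$. If $\lambda_1^2+\lambda_2^2\le\gamma$, then (13) gives $M\le M/(1+M)$ for every limit point. Hence $M=0$.

## D Proof of Theorem 4

### D.1 The polynomial-time test

Take the largest eigenvalue of $(\hat X_{1,H_2}\hat X_{1,H_2}^T-|H_2|I)/n$ compressed to the input of the last reduction, or zero if that space is trivial. By (10), it is $o_P(1)$ when $B=0$. When $\rho>\gamma$ and $\delta$ is small, (10) and the proof of Theorem 1 bound it away from zero. Comparing it with a small constant gives the test.

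### D.2 The low-degree bound

Diagonalize simultaneously:
$$\Lambda_1=\sum_ku_ku_k^T,\qquad\Lambda_2=\sum_k\tau_k^2u_ku_k^T.$$
For each variable, draw $k$ uniformly and set $x_1=\pm\sqrt r\,u_k$ and $x_2=\pm\tau_kx_1$, with independent signs. Define $\mathbb P$ by (3) and (11), and let $\mathbb Q=Q^{np}$. Then $\mathbb Ex_cx_d^T=\mathbf 1_{c=d}\Lambda_c$. In the family (3), $f$ has bounded first and second derivatives in $t\in\mathbb R$. So (12) holds for all $t$.

Attach two independent copies $(w,w')$ to each row and two independent copies $(x,x')$ to each variable. Define
$$\mathsf K=\sqrt{np}\,\big\langle f(w,x),f(w',x')\big\rangle_{L^2(Q)},\qquad \mathsf H=(1+|w|^2)(1+|w'|^2).$$
Then $|\mathsf K|\le C\mathsf H$. Averaging $\mathsf K$ over either pair gives $O(\mathsf H/p)$, because the linear term of (12) is centred. Also
$$\mathsf K=\sqrt{n/p}\,\Big\langle w\otimes w',\sum_cx_c\otimes x_c'\Big\rangle+O(p^{-1/2}\mathsf H).$$
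As an integral operator, $\mathsf K$ therefore has bounded Hilbert–Schmidt norm, and $\|\mathsf K\|^2\to\rho/\gamma<1$.

Expand the likelihood ratio orthogonally over sets $G$ of cells. The component indexed by $G$ has squared norm
$$t(G)=(np)^{-|G|/2}\,\mathbb E\prod_{(i,j)\in G}\mathsf K_{ij}\ge0.$$
Viewing $G$ as a bipartite graph, $t(G)$ factorizes over connected components. So the projection on degree $D$ has squared norm at most $\exp\sum t(G)$, the sum being over connected graphs with at most $D$ edges.

Single edges contribute $O(1)$ to this sum. Cycles contribute at most $\sum_k\operatorname{tr}(\mathsf K\mathsf K^*)^k=O(1)$.

Consider any other connected shape, with $e$ edges, $v$ vertices and $l$ leaves. Its vertices of degree different from two cut it into $s$ paths. Since $\sum(\deg-2)=2(e-v)$, there are at most $2(e-v)+l$ branching vertices. Hence $s\le3(e-v+l)$.

Integrate out the interior of each path using $\|\mathsf K\|\le1$. This leaves a constant, times a factor $\mathsf H$ at each endpoint that is a row. Each leaf gains a factor $C/p$. The remaining Gaussian moments are at most $(Cs)^{Cs}$.

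The number of labellings, multiplied by $(np)^{-e/2}$, is at most $C^sn^{v-e}$. The shape thus contributes at most
$$(Cs)^{Cs}n^{-(e-v+l)}\le(Cs)^{Cs}n^{-s/3}.$$
There are at most $(CD)^{Cs}$ shapes with $s$ paths, and $s\le D$. Their total is $o(1)$ when $D\le n^c$ with $c$ small. The Cauchy–Schwarz inequality proves part 2.

### D.3 Exhaustive search

Choose an integer $H$ with $\theta'=\theta\cos^2(\pi/H)>\sqrt\gamma$, and put
$$3g=\sqrt{(1+\theta')(1+\gamma/\theta')}-(1+\sqrt\gamma)>0.$$
For an $n\times p$ matrix $X$, let $\Phi(X)$ be the average of its $r$ largest singular values, divided by $\sqrt n$. The test rejects if
$$\Phi(\hat X(\phi))>1+\sqrt\gamma+2g$$
for some $\phi\in\{2\pi k/H:0\le k<H\}^p$.

**Under the alternative.** Round the angles of Appendix C.1 to this grid. Along any subsequence on which it converges, the information of $X(\phi)$ is at least $\theta'I$. Apply Lemma 7 to this view, in an eigenbasis of its information.

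The columns of $U$ are approximate eigenvectors of $\hat X(\phi)\hat X(\phi)^T/n$, to any accuracy, with eigenvalues at least $(1+\theta')(1+\gamma/\theta')$. The smallest singular value of $U/\sqrt n$ is bounded below, since $W^TU/n\to M^*\succ0$. Hence $\Phi(\hat X(\phi))\ge1+\sqrt\gamma+3g-o_P(1)$.

**Under the null.** By Lemma 6, it suffices to bound $\Phi(X(\phi))$ uniformly in $\phi$. Set the feature pair of a cell to zero when its norm exceeds $K$, and recentre. For $K=K(\kappa,\gamma,g)$ large, (5) shows that the discarded part has norm at most $g\sqrt n/2$, simultaneously for all $\phi$, with probability tending to one.

For each fixed $\phi$, the remaining matrix has independent centred entries, bounded by $2K$ and of variance at most one. By (5), the median of $\Phi$ is at most $1+\sqrt\gamma+o(1)$, uniformly in $\phi$.

The function $\Phi$ is convex and $(rn)^{-1/2}$-Lipschitz in Frobenius norm. By Talagrand's convex concentration inequality, it exceeds its median by $g$ with probability at most $4\exp(-cg^2rn/K^2)$. The union bound over the $H^p$ choices of $\phi$ tends to zero once
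$$r>\frac{\gamma K^2\log H}{cg^2}.$$
This proves part 3. ∎
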